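# Optimal Bounds for Uniformly Stable Algorithms with Slowly ψ-Mixing Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing stability bounds for mixing data deteriorate as the dependence decays more slowly. We show that for $\psi$-mixing sequences the rate of decay is almost irrelevant. Let $\tau$ be the first lag at which $\psi$ falls below an absolute constant. A $\beta$-uniformly stable algorithm with loss in $[0,M]$ has, with probability $1-\delta$, a generalization gap of order $\beta\tau\log(1/\delta)+M\sqrt{\tau\log(1/\delta)/n}$ in either of two cases. The first is $\delta\le1/n$, with no assumption on the rate. The second is any $\delta\le 1/2$, provided that $\psi(k)=O((\log\log k)^{-1-\epsilon})$. This is the optimal order for independent data. The bound also adapts to the variance of the loss, which gives excess risk $O(1/n)$ for strongly convex problems. The proof derives all moments of the gap from its expectation through a determinant identity, and then bounds the expectation by a small multiple of the moments.

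## 1 Introduction

An algorithm is $\beta$-uniformly stable if replacing one training example changes its loss by at most $\beta$ at every point (Bousquet & Elisseeff, 2002). Let the loss take values in $[0,M]$, and write $p=\log(e/\delta)$. For $n$ i.i.d. examples, the gap between population and empirical risk is, with probability $1-\delta$,
$$O\big(\beta p+M\sqrt{p/n}\big),\tag{1.1}$$
and this order is optimal (Nguyen-Cung & Nguyen, 2026a,b; Dewasurendra, 2026).

Less is known for time series. For stationary $\psi$-mixing sequences, the main theorem of Fu et al. (2023) gives, for every integer $0\le b\le n$,
$$O\big(b\beta+M\varphi'(b)+M\Delta_n\sqrt{p/n}+\beta\Delta_n^2\,p\log^2n\big).\tag{1.2}$$
Here $\Delta_n=1+2\sum_{k\le n}\varphi(k)$, and $\varphi'$ is a two-sided version of the $\varphi$-mixing coefficient. Balancing the first two terms destroys the linear dependence on $\beta$. The factor $\Delta_n$ makes the bound vacuous under slow mixing, and the third term excludes fast rates. We ask how much of this loss is caused by the dependence itself, and find that very little is. Our contributions are as follows.

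1. For every stationary $\psi$-mixing sequence, we prove the bound $O(\beta\tau(p+\log n)+M\sqrt{\tau p/n})$. It depends on the process through the single lag $\tau$.

2. We remove $\log n$ whenever $\sum_k\psi(k)/(k\log k)<\infty$. Doubly logarithmic decay therefore suffices for (1.1) at all confidence levels.

3. We replace $M$ in the leading sampling term by the standard deviation of the learned loss, and deduce fast excess risk bounds.

Section 2 reviews related work. Section 3 states the concentration inequalities and Section 4 the main theorem. Applications are in Section 5, conclusions in Section 6, and proofs in the appendices.

## 2 Related Work

**Algorithmic stability.** Feldman & Vondrák (2019) and Bousquet et al. (2020) obtained (1.1) up to logarithmic factors. We borrow clipping from the former and the dyadic decomposition from the latter. Nguyen-Cung & Nguyen (2026a) removed the last logarithm by estimating the expectation of a product through a count of fixed points. We also work with products, but estimate them differently. Klochkov & Zhivotovskiy (2021) obtained fast rates, and Nguyen-Cung & Nguyen (2026b) proved a variance-dependent form of (1.1). All these results assume independence.

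**Learning with dependent data.** Comparison with independent blocks is a standard device (Yu, 1994). Stability bounds for mixing data began with Mohri & Rostamizadeh (2010) and were sharpened to (1.2) by Fu et al. (2023). Both papers use the inequality of Kontorovich & Ramanan (2008), which is the source of $\Delta_n$. We use instead a dyadic variance recursion in the style of Ibragimov (1975) and Bradley (1981). It is combined with Riesz products, the classical tool behind Sidon's theorem on lacunary series.

## 3 Concentration Inequalities for ψ-Mixing Sequences

**Definition 1** (Mixing coefficients). For a stationary sequence $(Z_t)$, let
$$\psi(k)=\sup\Big|\frac{\Pr(A\cap B)}{\Pr(A)\Pr(B)}-1\Big|,\qquad\varphi(k)=\sup|\Pr(B|A)-\Pr(B)|,$$
where $A\in\sigma(Z_t:t\le0)$ and $B\in\sigma(Z_t:t\ge k)$ have positive probability. The sequence is $\psi$-mixing if $\psi(k)\to0$.

Throughout, $c_0>0$ is a small absolute constant, fixed by finitely many requirements in the proofs. The symbols $C$ and $\lesssim$ refer to absolute constants that do not depend on $c_0$.

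In this section $(X_i)$ is stationary, with finite alphabet $\mathcal X$ and marginal $\pi$. Let $\theta(G)$ be its $\psi$-coefficient at lag $G+1$, that is, across $G$ unused sites. **We assume $\theta(1)\le c_0$.** Lipschitz constants refer to the Hamming distance $d_H$. We write $\|\cdot\|_p$ for the $L_p$-norm of a random variable and $\|\cdot\|_\pi$ for the norm of $L_2(\pi)$. Given weights $\varepsilon_i\in\{0,1\}$, an interval $B$ and $g:\mathcal X\to\mathbb R$, put
$$\zeta_B(g)=\frac1{|B|}\sum_{i\in B}\varepsilon_i\big(g(X_i)-\pi g\big).$$
We first record auxiliary bounds for fixed functions.

**Theorem 1.** *Let $B$ be an interval and $p\ge1$.*

*(i) If $\Phi$ is a 1-Lipschitz function of $X_B$, then $\|\Phi-\mathbb E\Phi\|_p\lesssim\sqrt{p|B|}$.*

*(ii) We have $\mathbb E\zeta_B(g)^2\lesssim\mathrm{Var}_\pi(g)/|B|$ and $\|\zeta_B(g)\|_p\lesssim\sqrt{p\,\mathrm{Var}_\pi(g)/|B|}+p\|g\|_\infty/|B|$.*

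We now let the function depend on the data. A *stable map* $h$ assigns to each configuration $x$ on a finite set of sites a function $h_x:\mathcal X\to\mathbb R$, with $\|h_x-h_{x'}\|_\infty\le d_H(x,x')$. We abbreviate $h_X$ to $h$, so $\mathbb Eh$ is the function $z\mapsto\mathbb Eh_X(z)$.

**Theorem 2.** *Let $h$ be a stable map on an interval $I$ of length $2^K$. Let $a\ge0$ be an integer with $\sum_{b\ge a,\,2^b<K}\theta(2^{2^b})\le c_0$. Then for every $p\ge1$,*
$$\|\zeta_I(h-\mathbb Eh)\|_p\lesssim\min\{p+K,\ 2^ap\}.$$

**Remark 1.** In $L_p$ we can treat $O(p)$ separated blocks as independent at the price of a constant factor. Under independence, a determinant identity shows that the best constant $\mathcal A$ in a bound $\mathcal Ap$ is controlled by the largest expected gap $\mathcal E$. Conversely, we prove $\mathcal E\lesssim2^a+c_0\mathcal A$ by bisecting the set of *scales* $\{0,\dots,K\}$. This takes about $\log K$ rounds, which explains the lags $2^{2^b}$.

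## 4 Stability and Generalization

Let $S=(Z_1,\dots,Z_n)$ come from a stationary sequence in a standard Borel space. A deterministic algorithm returns $\mathbf w_S$, and the loss $f(\mathbf w_S;z)\in[0,M]$ is jointly measurable in $(S,z)$. For fixed $\mathbf w$, define
$$F_S(\mathbf w)=\frac1n\sum_{i=1}^nf(\mathbf w;Z_i),\qquad F(\mathbf w)=\mathbb Ef(\mathbf w;Z_0),\qquad\sigma^2(\mathbf w)=\mathrm{Var}\,f(\mathbf w;Z_0).$$

**Definition 2** (Uniform stability). The algorithm is $\beta$-uniformly stable if $\sup_z|f(\mathbf w_S;z)-f(\mathbf w_{S'};z)|\le\beta$ whenever $S$ and $S'$ differ in one position.

The process enters our bound through two numbers:
$$\tau=\min\{k\ge1:\psi(k)\le c_0\},\qquad\Gamma_n=\min\Big\{2^a:\ a\in\mathbb N_0,\ \sum_{b\ge a,\ 2^{2^b}\le n}\psi(\tau2^{2^b})\le c_0\Big\}.$$
For every $\psi$-mixing sequence, $\tau$ is finite and $\Gamma_n=o(\log n)$. By Cauchy condensation, $\Gamma_n$ is bounded exactly when $\sum_{k\ge2}\psi(k)/(k\log k)<\infty$.

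**Theorem 3** (Main theorem). *Let the sequence be $\psi$-mixing and the algorithm be $\beta$-uniformly stable. For $\delta\in(0,1)$ put $p=\log(e/\delta)$ and $\kappa=\min\{\Gamma_np,\ p+\log n\}$. With probability at least $1-\delta$,*
$$|F(\mathbf w_S)-F_S(\mathbf w_S)|\lesssim\beta\tau\kappa+\sigma(\mathbf w_S)\sqrt{\frac{\tau p}n}+\frac{M\tau p}n.$$
*In particular, the gap is $O(\beta\tau\kappa+M\sqrt{\tau p/n})$.*

**Remark 2.** We compare Theorem 3 with (1.2) in three cases.

1. For i.i.d. data, $\tau=\Gamma_n=1$. We recover the optimal bound (1.1) and its variance-dependent form.

2. Suppose $\psi(k)=O(k^{-r})$ and $M=1$. For $r>1$, Fu et al. obtain $\beta^{r/(r+1)}+\sqrt{p/n}+\beta p\log^2n$. We obtain $\beta p+\sqrt{p/n}$ for every $r>0$, and even for $\psi(k)=O((\log\log k)^{-1-\epsilon})$. The constants depend on the process only through $\tau$ and $\sup_n\Gamma_n$.

3. The coefficients $\psi(k)$ can tend to zero arbitrarily slowly (Kesten & O'Brien, 1976). Even then we obtain the order (1.1) whenever $\delta\le1/n$. By contrast, (1.2) is vacuous once $\varphi(k)\gtrsim k^{-1/2}$.

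**Remark 3.** The factor $\tau$ in the stability term is necessary. Let $Z_i=(\xi_i,\dots,\xi_{i+t-1})$ with $\xi_i$ i.i.d. uniform on $[0,1]$, so that $\tau=t$ and $\Gamma_n=1$. Let $f(\mathbf w_S;z)=\min\{M,\beta N_S(z)\}$, where $N_S(z)$ counts the examples that share an entry with $z$. This algorithm is $\beta$-uniformly stable, and its gap is at least $\min\{M,\beta\tau\}$ for $n\ge\tau$.

**Remark 4.** Fu et al. describe the test point as following the sample. Given $S$, the risk on $Z_{n+k}$ differs from $F(\mathbf w_S)$ by at most $M\varphi(k)$, so Theorem 3 covers it after adding this term. Some such term is needed even for an algorithm that ignores its input, as a two-state Markov chain shows. We therefore read (1.2) as a bound for the stationary risk $F$.

## 5 Applications

Let $\mathcal W$ be a closed convex subset of a Hilbert space, and let $\mathbf w^*$ minimize $F$ on $\mathcal W$. We keep the setting and notation of Theorem 3.

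### 5.1 Regularization Schemes

**Corollary 4.** *Let $f(\cdot;z)$ be convex and $L$-Lipschitz with values in $[0,M]$, and let $\mathbf w_S$ minimize $F_S(\mathbf w)+\lambda\|\mathbf w\|^2$. With probability at least $1-2\delta$,*
$$F(\mathbf w_S)-F(\mathbf w^*)\lesssim\frac{L^2\tau\kappa}{\lambda n}+M\sqrt{\frac{\tau p}n}+\lambda\|\mathbf w^*\|^2.$$

The choice $\lambda=\sqrt{\tau\kappa/n}$ gives the rate $\sqrt{\tau\kappa/n}$. Under algebraic mixing of degree $r>1$ and at fixed confidence, this improves the rate $n^{-r/(2r+2)}\log^2n$ stated by Fu et al. to $n^{-1/2}$.

### 5.2 Strongly Convex Problems

**Corollary 5.** *Let $f(\cdot;z)$ be $\mu$-strongly convex and $L$-Lipschitz on $\mathcal W$, and let $\mathbf w_S$ minimize $F_S$. With probability at least $1-\delta$,*
$$F(\mathbf w_S)-F(\mathbf w^*)\lesssim\frac{L^2\tau\kappa}{\mu n}.$$

## 6 Conclusions

Uniformly stable algorithms attain the optimal i.i.d. order on every $\psi$-mixing sequence when $\delta\le1/n$, and at all confidence levels under doubly logarithmic decay. We have not determined whether $\Gamma_n$ can be replaced by a constant for still slower decay. Our proofs use $\psi$ itself, and we make no claim under $\varphi'$-mixing alone.

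## A Proof of Theorem 1

All functions below depend on finitely many sites. Let $P_A$ be the law of $X_A$. To *freeze* a site is to replace its value by a fixed letter. For an interval $J$ and an independent copy $X'$ of $X$, put
$$\Phi^J(x)=\mathbb E\,\Phi(x_{J^c},X'_J).$$
Both operations preserve Lipschitz bounds.

Call $A,B$ *$G$-separated* if $A$ lies to the left of $B$ with at least $G\ge1$ sites between them. The density $r_{A,B}$ of $P_{A\cup B}$ with respect to $P_A\otimes P_B$ then satisfies $|r_{A,B}-1|\le\theta(G)$. Let $\chi(L,G)$ be the largest value of $\|r_{A,B}-1\|_{L_2(P_A\otimes P_B)}$ over $G$-separated sets inside an interval of length $L$, and zero if there are none. It increases in $L$, decreases in $G$, and is at most $\theta(G)$.

**Lemma A.1.** *(a) Let $A,H,B$ lie in an interval of length $L$, with $A,H$ and $H,B$ both $G$-separated. The density of $P_{A\cup H\cup B}$ with respect to $P_H\otimes P_{A\cup B}$ lies in $[1/2,2]$, and its $L_2$-distance from $1$ is at most $C\chi(L,G)$.*

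*(b) Let $I_1,I_2$ be disjoint, possibly empty, subintervals of an interval $J$. Let $\Phi$ depend on $X_J$ only through $X_{I_1},X_{I_2}$, and be $c$-Lipschitz in these. Condition on the sites outside $J$, and obtain $\tilde\Phi$ by drawing $(X_{I_1},X_{I_2})$ from $P_{I_1}\otimes P_{I_2}$. Then $\|\Phi\|_q\le2\|\tilde\Phi\|_q+12c$ for $q\ge1$, and likewise with $\Phi$ and $\tilde\Phi$ exchanged.*

*Proof.* The density in (a) is $r_{A,H\cup B}\,r_{H,B}/r_{A,B}$. Each factor is within $c_0$ of $1$ uniformly, and within $\chi(L,G)$ of $1$ in $L_2$. For (b), freeze the end sites of $I_1,I_2$, which changes $\Phi$ by at most $4c$. The remaining sites form at most four 1-separated pieces, so their two conditional laws agree within a factor $2$. ∎

**Lemma A.2.** *For integers $d,i_0\ge0$, we have $\sum_{i\ge i_0}\chi(2^{i+d},2^i)\lesssim(d+1)\theta(2^{i_0})$.*

*Proof.* Fix $K$, and put $\theta_0=\theta(2^{i_0})$ and $\Sigma(d)=\sum_{i_0\le i\le K-d}\chi(2^{i+d},2^i)$. For an integer $t\ge1$ and $\eta=(2^{-t}+3c_0)^{1/2}$ small enough, we prove
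$$\Sigma(d)\le C(d+t)\theta_0+C\eta\,\Sigma(d+2).\tag{A.1}$$
Choose $t$ and $c_0$ so that $C\eta\le1/2$. Since $\Sigma(d)=0$ for large $d$, iterating (A.1) and letting $K\to\infty$ proves the lemma.

*Construction.* The two terms with $i<i_0+2$ contribute at most $2\theta_0$. Discard vanishing terms, and consider the remaining $i$ in one residue class modulo $d+t+2$. Choose $A_i,B_i$ attaining $\chi(2^{i+d},2^i)$ in an interval $I_i$ of length $2^{i+d}$. Between them choose an interval $H_i$ of length $2^{i-1}$ that is $2^{i-2}$-separated from both.

The next smaller interval $I_{i'}$ has length at most $2^{i-t-2}$. It therefore has $2^t$ mutually 1-separated positions inside $H_i$. Starting from the largest scale, translate each interval, together with its subsets, to a uniformly random such position.

Fix a sign $s\in\{\pm1\}$. Let $\alpha_i$ be the $L_2(P_{A_i}\otimes P_{B_i})$-norm of $(s(r_{A_i,B_i}-1))_+$, and put
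$$\rho_i=1+(s(r_{A_i,B_i}-1))_+/\alpha_i,$$
with $\rho_i=1$ if $\alpha_i=0$. Let $\tilde{\mathbb E}$ denote expectation when all the $A_i$ are read from $X$ and all the $B_i$ from $X'$. Then $\mathbb E\rho_i-\tilde{\mathbb E}\rho_i=s\alpha_i$. Moreover $\rho_i\ge1$, and $\|\rho_i\|_2\le3$ under both laws. Since $\bigcup A_i$ and $\bigcup B_i$ are $2^{i_0}$-separated,
$$\Big|\log\mathbb E\prod\rho_i-\log\tilde{\mathbb E}\prod\rho_i\Big|\le2\theta_0.\tag{A.2}$$

*Approximate factorization.* We claim that, on average over the positions,
$$\Big|\log\mathbb E\prod\rho_i-\sum\log\mathbb E\rho_i\Big|\lesssim\eta\sum\chi(2^{i+d},2^{i-2}).\tag{A.3}$$
Let $R_i$ be $\prod_{j>i}\rho_j$ divided by its mean, and let $v_i=\mathbb E[R_i|X_{I_i}]-1$. Both $\mathbb ER_i\rho_i$ and $\mathbb E\rho_i$ are at least $1$, and they differ by at most $3\|v_i\|_2$. By telescoping, the left side of (A.3) is at most $3\sum\|v_i\|_2$.

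For the next index $i'$, let $g=\mathbb E[R_{i'}|X_{H_i}]-1$. This is the centered version of $\mathbb E[(1+v_i)\rho_i|X_{H_i}]$, divided by $\mathbb ER_i\rho_i\ge1$. Lemma A.1(a) bounds the standard deviation of $\mathbb E[\rho_i|X_{H_i}]$ and gives $\mathbb E[\rho_i^2|X_{H_i}]\le18$. Hence, by Cauchy–Schwarz,
$$\|g\|_2\lesssim\chi(2^{i+d},2^{i-2})+\|v_i\|_2.$$
Let $g_1,\dots,g_{2^t}$ be the conditional expectations of $g$ given the data in the possible positions of $I_{i'}$. They are the possible values of $v_{i'}$, and their pairwise correlations are at most $3c_0$. Thus
$$\sum\|g_j\|_2^2=\mathbb E\Big[g\sum g_j\Big]\le\|g\|_2\Big((1+3c_02^t)\sum\|g_j\|_2^2\Big)^{1/2}.$$
So the average of $\|v_{i'}\|_2$ is at most $\eta\|g\|_2$. At the largest scale $v_i=0$, and summing this recursion proves (A.3).

The same argument applies to the pair process $(X,X')$, whose coefficients $\theta$ and $\chi$ are at most three times those of $X$. Hence (A.3) holds for $\tilde{\mathbb E}$ too. Since $s(\log\mathbb E\rho_i-\log\tilde{\mathbb E}\rho_i)\ge\alpha_i/3$, (A.2) yields
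$$\sum\alpha_i\lesssim\theta_0+\eta\sum\chi(2^{i+d},2^{i-2}).$$
Summing over both signs and all residue classes gives (A.1). ∎

**Lemma A.3.** *Let $\Phi$ be $c$-Lipschitz on $\mathcal X^m$. Suppose that, for every interval $J$ and all fixed values outside $J$, its variance under $P_J$ is at most $s^2|J|$. Then $\|\Phi-\mathbb E\Phi\|_p\lesssim s\sqrt{mp}+(s+c)p$ for $p\ge1$.*

*Proof.* Let $\Phi_k=\Phi^{(k,m]}(X)$ and $\mathcal F_k=\sigma(X_1,\dots,X_k)$, so that $|\Phi_k-\Phi_{k-1}|\le c$. For $J=(k,l]$, the increment $\Phi_l-\Phi_k$ is the average over $X'$ of
$$\Phi(X_{\le k},X_J,X'_{>l})-\Phi(X_{\le k},X'_J,X'_{>l}).$$
Compare each term with $\Phi^J(X_{\le k},X'_{>l})$, applying Lemma A.1(b) to $X$ and to $X'$ respectively. If $|J|\le\ell=\lceil m/p\rceil$, this gives $\mathbb E[(\Phi_l-\Phi_k)^2|\mathcal F_k]\lesssim b^2$, where $b=s\sqrt\ell+c$.

On a stretch $(j,l]$ of length at most $\ell$, the martingale $M_k=\mathbb E[\Phi_l|\mathcal F_k]$ therefore satisfies $|M_k-\Phi_k|\lesssim b$ and $\mathbb E[(M_l-M_{k-1})^2|\mathcal F_k]\lesssim b^2$. The John–Nirenberg inequality (Garsia, 1973) states that the latter condition implies $\mathbb E[e^{|M_l-M_j|/(Cb)}|\mathcal F_j]\le2$. After enlarging $C$, the same holds for $\Phi_l-\Phi_j$. Multiplying over at most $p+1$ stretches gives $\mathbb Ee^{|\Phi-\mathbb E\Phi|/(Cb)}\le2^{p+1}$. Hence $\|\Phi-\mathbb E\Phi\|_p\lesssim pb$. ∎

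*Proof of Theorem 1.* (i) Let $2^jv_j$ be the largest variance of a 1-Lipschitz function of $2^j$ consecutive sites, and let $V=\max\{1,v_0,\dots,v_K\}$. Take such a function $\Phi$ with $1\le j\le K$. Let $Q$ make the two halves independent, and normalize so that $\mathbb E_Q\Phi=0$. Then $\mathbb E_Q\Phi^2\le2^jv_{j-1}$.

For $0\le d<j$, let $J_d$ be the central interval of length $2^{j-d}$ and $\Phi_d=\Phi^{J_d}$. Put $\Phi_j=\Phi$. Lemmas A.3 and A.1(b) give, under both the true law and $Q$,
$$\|\Phi-\Phi_d\|_4\lesssim\sqrt{V2^{j-d}},\qquad\|\Phi_d\|_4\lesssim\sqrt{V2^j}.$$
For $1\le d<j$, the function $\Phi_d^2-\Phi_{d-1}^2$ ignores $J_d$. Its two expectations thus differ by at most $C\chi(2^j,2^{j-d})V2^{j-d/2}$. For $d=j$ they differ by at most $C\sqrt{V2^j}$, because $|\Phi-\Phi_{j-1}|\le2$. As $\Phi_0$ is constant,
$$v_j\le v_{j-1}+CV\sum_{1\le d<j}2^{-d/2}\chi(2^j,2^{j-d})+C\sqrt V\,2^{-j/2}.$$
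Summing over $j$ and using Lemma A.2 gives $V\le1+Cc_0V+C\sqrt V$. So $V\lesssim1$, uniformly in $K$. Lemma A.3 now proves (i) for $p\le|B|$. For larger $p$, use $|\Phi-\mathbb E\Phi|\le|B|$.

(ii) Let $U$ be the maximum of $2^{-j}\mathrm{Var}(\sum_{i=1}^{2^j}\varepsilon_ig(X_i))$ over $j\le K$ and all weights. Each ordered pair of sites at distance at least $2$ lies in exactly one product $B'\times B''$ of distinct, nonadjacent dyadic intervals of equal length with adjacent parents. Each $B'$ has at most three such partners. The sums over partners of length $2^i$ have covariance at most $\chi(2^{i+2},2^i)U2^i$. By Lemma A.2, $U\le3\mathrm{Var}_\pi(g)+Cc_0U$. This proves the variance bound, with other lengths handled by zero weights. Lemma A.3 gives the moment bound. ∎

## B Proof of Theorem 2

We write $\operatorname{avg}$ for an arithmetic mean. By Theorem 1(i) and Lemma A.1(b), a stable map satisfies, conditionally on the sites outside an interval $J$,
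$$\|h(z)-h^J(z)\|_q\lesssim\sqrt{q|J|}\qquad(z\in\mathcal X,\ q\ge1).\tag{B.1}$$
By Minkowski's inequality, the random variable $\|h-h^J\|_\pi$ obeys the same bound.

### B.1 The first bound

**Lemma B.1.** *Let $h$ be a stable map on an interval $I$ of length $2^k$, with $\mathbb Eh=0$. Let $\mathcal D_j$ partition $I$ into $2^j$ equal intervals, and let $\xi_B=\|h-h^B\|_\pi/\sqrt{|B|}$. For $0\le m<k$ and $p\ge1$,*
$$\Big\|\operatorname*{avg}_{B\in\mathcal D_m}\zeta_B(h^B)\Big\|_p+\Big\|\sum_{j<m}\operatorname*{avg}_{B\in\mathcal D_j}\xi_B^2\Big\|_p\lesssim p+m.$$
*In particular, $\|\zeta_I(h)\|_p\lesssim p+k$.*

*Proof.* Take a branch $I=B_0\supset\dots\supset B_k$ with $B_j\in\mathcal D_j$. Put
$$A_j=B_j\setminus B_{j+1},\quad g_j=h^{B_{j+1}}-h^{B_j},\quad\eta_j=\|g_j\|_\pi/\sqrt{|B_j|},\quad U_j=\zeta_{A_{j+1}}(g_j).$$
Since $\zeta_B$ is the mean of its values on the two halves of $B$, the average of $\sum_{j<m}U_j$ over all branches telescopes to $\operatorname{avg}_{\mathcal D_m}\zeta_B(h^B)$. By convexity it suffices to treat one branch.

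Condition on the sites outside $B_j$. By (B.1), $\|\eta_j\|_q\lesssim\sqrt q$. Also $\|g_j\|_\infty\le|B_j|$, so $U_j$ and $\eta_j$ are $C$-Lipschitz functions of $X_{A_j},X_{A_{j+1}}$. Make these two blocks independent by Lemma A.1(b), and apply Theorem 1(ii) given $X_{A_j}$. This gives $\|U_j\|_q\lesssim q$ for all $q\ge1$.

Hence $\exp((|U_j|+\eta_j^2)/C)$ has conditional mean at most $2$. It depends only on the sites outside $B_{j+2}$. Conditioning successively over even $j$, and separately over odd $j$, yields
$$\Big\|\sum_{j<m}(|U_j|+\eta_j^2)\Big\|_p\lesssim p+m.$$
Next, $\xi_{B_j}\le\eta_j+\xi_{B_{j+1}}/\sqrt2$ implies $\sum_{j<m}\xi_{B_j}^2\lesssim\sum_{j<m}\eta_j^2+\xi_{B_m}^2$, and $\|\xi_{B_m}^2\|_p\lesssim p$ by (B.1). For the last assertion, which is trivial if $k=0$, take $m=k-1$ and use $\|h-h^B\|_\infty\le2$. ∎

### B.2 Two algebraic lemmas

The first is a multilinear form of the Lagrange inversion formula of Good (1960).

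**Lemma B.2.** *Let $V$ be a finite nonempty set and let $g_v$, $v\in V$, be polynomials on $\mathbb R^V$. With $\partial_A=\prod_{v\in A}\partial_v$,*
$$\sum_{T\subseteq V}(-1)^{|T|}\,\partial_{V\setminus T}\Big[\det(\partial_wg_v)_{v,w\in T}\prod_{v\in V\setminus T}g_v\Big]=0.$$

*Proof.* Expand the determinants and the derivatives. Each term has the form $\prod_v\partial_{\phi^{-1}(v)}g_v$ for a map $\phi:V\to V$ that permutes $T$. Its sign is $-1$ raised to the number of cycles of $\phi$ in $T$. For fixed $\phi$, the set $T$ ranges over all unions of cycles of $\phi$. There is at least one cycle, so the signs cancel. ∎

**Lemma B.3.** *Let $p\ge2$ be even. For $y\in\mathbb R^N$ put $s=\sum_vy_v$, $W=\sqrt p\,|y|_2+p|y|_\infty$ and $H_m(y)=m!\sum_{|V|=m}\prod_{v\in V}y_v$. Then $\Psi(y)=(H_p(y)+2(6W)^p)^{1/p}$ is well defined, and*
$$|s|\le2\Psi(y),\qquad|H_m(y)|\le2^{p-m}\Psi(y)^m\quad(0\le m\le p).$$

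*Proof.* Let $y'$ arise from $y$ by setting at most $p-m$ coordinates to zero. Its sum $s'$ satisfies $|s'-s|\le W$. Let $y'_{-v}$ have coordinate $v$ set to zero as well. For $m\ge2$,
$$H_m(y')=s'H_{m-1}(y')-(m-1)\sum_v(y'_v)^2H_{m-2}(y'_{-v}),$$
$$H_{m-1}(y')=H_{m-1}(y'_{-v})+(m-1)y'_vH_{m-2}(y'_{-v}).$$
If $|s|\le4W$, the first identity gives $|H_m(y')|\le(6W)^m$ by induction. Then $\Psi\ge6W$ and both claims follow.

Otherwise we may assume $s>4W$. We show by induction that $H_m(y')\ge(s/2)H_{m-1}(y')>0$, which is clear for $m=1$. By the second identity and the inductive hypothesis, $H_{m-1}(y')\ge(s/2-W)H_{m-2}(y'_{-v})\ge WH_{m-2}(y'_{-v})$. The first identity then gives $H_m(y')\ge(s-2W)H_{m-1}(y')$, as required. It also gives $H_m(y)\le sH_{m-1}(y)$. Thus $(s/2)^p\le H_p\le s^p$ and $H_m\le(2/s)^{p-m}H_p\le2^{p-m}H_p^{m/p}$. ∎

### B.3 From the expectation to all moments

Fix $K\ge2$. Let $\mathcal A\ge1$ be the least number such that $\|\zeta_B(h-\mathbb Eh)\|_p\le\mathcal Ap$ for all $p\ge1$, all weights, and all stable maps on intervals $B$ of length $2^k$, $k\le K$. It is finite, since $|\zeta_B(h-\mathbb Eh)|\le2|B|$. Let $\mathcal E$ be the supremum of $\mathbb E\zeta_B(h)$ over the same objects with $k\le K-2$. Padding with zero weights and applying Lemma A.1(b), we get for every stable map
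$$\|\zeta_B(h-h^J)\|_p\lesssim\mathcal Ap\qquad\text{for intervals }B\subseteq J\text{ with }|J|\le\min\{3|B|,2^K\}.\tag{B.2}$$

**Proposition B.4.** $\mathcal A\lesssim1+\mathcal E$.

*Proof.* Let $\Lambda\ge4$ be a large constant to be chosen, and require $c_0\le1/(4\Lambda)$. Implied constants do not depend on $\Lambda$ until it is fixed at the end. Let $p\ge2$ be even, and let $N$ be the power of two in $[\Lambda p,2\Lambda p)$.

*Step 1: bounded maps.* Let $B$ have length $m$, a power of two with $N^5\le m\le2^K$. Let $\mathcal H$ consist of the maps $u$ on $B$ such that $u/2$ is stable and, for every $x$,
$$\|u_x\|_\pi\le\Lambda\sqrt m,\qquad\|u_x\|_\infty\le m/N.$$
This class is convex and closed under freezing sites. We claim that
$$\|\zeta_B(u)\|_p\lesssim p\,(\mathcal E+\Lambda+\Lambda^{-1/2}\mathcal A)\qquad(u\in\mathcal H).\tag{B.3}$$

Split $B$ into $N$ equal intervals $B_v$. Freezing the last site of each and setting its weight to zero changes $\zeta_B(u)$ by at most $4N+2\lesssim\Lambda p$. The remaining pieces have joint density at most $(1+c_0)^N\le2^p$ with respect to the product of their laws. So it suffices to prove (B.3) when the blocks $X_{B_v}$ are independent. We assume this for the rest of Step 1.

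Put $Y_v=\zeta_{B_v}(u)/N$, so that $\sum_vY_v=\zeta_B(u)$. Write $u=(u-u^{B_v})+u^{B_v}$ and condition on the other blocks. The definition of $\mathcal A$ and Theorem 1(ii) give
$$N\|Y_v\|_p\lesssim\mathcal Ap+\Lambda\sqrt{Np}+p.$$
The quantity $W$ of Lemma B.3 therefore satisfies
$$\|W\|_p\le(\sqrt{pN}+pN^{1/p})\max_v\|Y_v\|_p\le W_*:=Cp(\Lambda^{-1/2}\mathcal A+\Lambda).$$
Let $\mathcal M$ be the supremum of $\|\Psi(Y)\|_p$ over $u\in\mathcal H$ and all weights. It is finite. To bound it we estimate $\mathbb EH_p(Y)$.

Write $\zeta_{B_v}(g)=\sum_zc_v(X_{B_v},z)g(z)$. For each $z$, the signed measure $P_{B_v}(x)c_v(x,z)$ has total mass zero. By Kantorovich–Rubinstein duality on a finite metric space, there are $\omega_v(x,x',z)\ge0$ such that for every function $\Phi$,
$$\sum_xP_{B_v}(x)c_v(x,z)\Phi(x)=\sum_{x,x'}\omega_v(x,x',z)\big(\Phi(x)-\Phi(x')\big),\tag{B.4}$$
and $\sum_{x,x'}\omega_v(x,x',z)d_H(x,x')$ is the maximum of the left side over 1-Lipschitz $\Phi$. The maximizers, one for each $z$, form a stable map. Therefore
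$$\sum_{x,x',z}\omega_v(x,x',z)\,d_H(x,x')\le\mathcal E.\tag{B.5}$$

Fix a set $V$ of $p$ blocks, the data in the other blocks, and triples $(x_v,x'_v,z_v)$ for $v\in V$. For $s\in[0,1]^V$, let $u_s$ be the multi-affine interpolation of $u$ in which block $v$ equals $x_v$ at $s_v=1$ and $x'_v$ at $s_v=0$. Apply Lemma B.2 to $g_v(s)=u_s(z_v)$. Integrate over $s$, sum against $\prod_{v\in V}\omega_v$, and average over the other blocks.

For $v\in V\setminus T$, integrating $\partial_v$ gives the difference of the values at $x_v$ and $x'_v$, and (B.4) turns it into an expectation over block $v$. Inside the bracket, $z_v$ occurs only in the factor $g_v$, so summing over $z_v$ produces $\zeta_{B_v}$. Hence
$$\mathbb E\prod_{v\in V}\zeta_{B_v}(u)=-\sum_{\emptyset\ne T\subseteq V}(-1)^{|T|}\int\mathbb E\Big[D_T\prod_{v\in V\setminus T}\zeta_{B_v}(u_{s_T})\Big]\,ds_T\prod_{w\in T}d\omega_w.$$
Here $u_{s_T}$ is interpolated in the blocks of $T$ only, $\mathbb E$ averages over all other blocks, and $D_T=\det(\partial_wu_{s_T}(z_v))_{v,w\in T}$. The determinant does not depend on $V$, and
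$$|D_T|\le|T|!\prod_{w\in T}2d_H(x_w,x'_w).$$

Sum over $V\supseteq T$ before taking absolute values. With $t=|T|$, this produces $H_{p-t}/(p-t)!$, evaluated for the map $u_{s_T}\in\mathcal H$ with zero weights on the blocks of $T$. By (B.5) and Lemma B.3,
$$|\mathbb EH_p(Y)|\le\sum_{t=1}^p\frac{p!}{(p-t)!}\binom Nt\,t!\Big(\frac{2\mathcal E}N\Big)^t2^t\mathcal M^{p-t}\le\sum_{t=1}^p(4p\mathcal E)^t\mathcal M^{p-t}.$$
If $\mathcal M\ge12p\mathcal E$, the right side is at most $\mathcal M^p/2$, and then $\mathcal M^p\le\mathcal M^p/2+2(6W_*)^p$. In all cases $\mathcal M\le12\max\{p\mathcal E,W_*\}$. Since $|\zeta_B(u)|\le2\Psi(Y)$, (B.3) follows.

*Step 2: truncation.* Return to the true law, and let $h$, $I$ and $k\le K$ be as in Lemma B.1. If $2^{k-p}<N^5$, that lemma gives $\|\zeta_I(h)\|_p\lesssim\Lambda p$. Otherwise, applying it at the levels $j<p$ and averaging gives
$$\|\zeta_I(h)\|_p\le Cp+\Big\|\operatorname*{avg}_{j<p}\operatorname*{avg}_{B\in\mathcal D_j}|\zeta_B(h-h^B)|\Big\|_p,\qquad\Big\|\operatorname*{avg}_{j<p}\operatorname*{avg}_{B\in\mathcal D_j}\xi_B^2\Big\|_p\lesssim1.\tag{B.6}$$

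Fix one such $B$, and put $m=|B|\ge N^5$ and $u=h-h^B$. Let $\hat u$ be $u$ clipped to $[-m/N,m/N]$, so that $|u-\hat u|\le u^4(N/m)^3$. By (B.1), $\|u(z)\|_{4p}\lesssim\sqrt{mp}$. The same bound holds for $u(X_i)$: freeze the sites $i-1,i,i+1$ in the configuration and apply Lemma A.1(a) with $H=\{i\}$. Hence
$$\|\zeta_B(u-\hat u)\|_p\lesssim p^2N^3/m\le1.$$

Next define
$$t_x=\min\{t\ge0:\|(|\hat u_x|-t)_+\|_\pi\le\Lambda\sqrt m\},\qquad\tilde u_x=\mathrm{sign}(\hat u_x)\,(|\hat u_x|-t_x)_+.$$
We have $|t_x-t_{x'}|\le\|\hat u_x-\hat u_{x'}\|_\infty$. So $\tilde u\in\mathcal H$ for any fixed data outside $B$, and by Lemma A.1(b), $\zeta_B(\tilde u)$ obeys (B.3). Since $\tilde u=\hat u$ when $\xi_B\le\Lambda$,
$$|\zeta_B(u)|\le|\zeta_B(\tilde u)|+|\zeta_B(u-\hat u)|+|\zeta_B(u)|\,\xi_B/\Lambda.$$
By Cauchy–Schwarz, (B.2) and the second bound in (B.6), the average of the last term has $L_p$-norm at most $C\mathcal Ap/\Lambda$.

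Thus $\|\zeta_I(h)\|_p\lesssim p(\mathcal E+\Lambda+\Lambda^{-1/2}\mathcal A)$ for even $p$, and by monotonicity for all $p\ge1$. It follows that $\mathcal A\le C(\mathcal E+\Lambda+\Lambda^{-1/2}\mathcal A)$. Choose $\Lambda$ so that $C\Lambda^{-1/2}\le1/2$. ∎

### B.4 From the moments to the expectation

**Proposition B.5.** *With $a$ as in Theorem 2, $\mathcal E\lesssim2^a+c_0\mathcal A$.*

*Proof.* Let $3B$ be the interval concentric with $B$ and three times as long. For $0\le k\le l\le K-2$ define
$$e(k,l)=\sup\ \mathbb E\operatorname*{avg}_B\zeta_B(h^{3B}).$$
Here $B$ runs over the dyadic subintervals of length $2^k$ of an interval $I$ of length $2^l$. The supremum is over weights and stable maps on $3I$. We have $e(l,l)=0$ and $\mathcal E\le6+\max_le(0,l)$.

Suppose that $u$ depends only on $3I\setminus3B$. Then $\zeta_B(u)$ has mean zero when $X_B$ is made independent of those sites. Lemma A.1(a) and Theorem 1(ii) give
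$$|\mathbb E\zeta_B(u)|\lesssim\chi(2^{l+2},|B|)\,\big(\mathbb E\|u\|_\pi^2/|B|\big)^{1/2}.\tag{B.7}$$
Apply this to $u=h^{3B}-h^{3B^+}$, where $B^+$ is the parent of $B$, and use (B.1). For $k\le j\le l$ we get
$$e(k,l)\le e(j,l)+C\sum_{k\le i<j}\chi(2^{l+2},2^i).\tag{B.8}$$

*Splitting a range of scales.* We claim that for $k<j<l$,
$$e(k,l)\le e(k,j)+e(j,l)+C\mathcal A\,\chi(2^{l+2},2^k).\tag{B.9}$$
For a dyadic $B'\subset I$ of length $2^j$, put $\Phi(h)=\operatorname{avg}_{B\subset B'}\zeta_B(h^{3B}-h^{3B'})$, where $|B|=2^k$. It suffices to show that $\mathbb E\Phi(h)\le e(k,j)+C\mathcal A\chi(2^{l+2},2^k)$. For every stable map, (B.2) gives $\|\Phi(h)\|_2\lesssim\mathcal A$, because
$$\Phi(h)=\zeta_{B'}(h-h^{3B'})-\operatorname*{avg}_{B\subset B'}\zeta_B(h-h^{3B}).$$

Let $J_1,J_2$ be the first and last $2^k$ sites of $3B'$. Put $h^\circ=(h^{J_1})^{J_2}$ and $u=h-h^\circ$. By (B.1), $\|u(z)\|_2\lesssim2^{k/2}$, and this remains true when the data outside $3B'$ are frozen at any values. So $u^{3B}(z)$ and $u^{3B'}(z)$ both have $L_2$-norm at most $C2^{k/2}$. By (B.7),
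$$|\mathbb E\Phi(h)-\mathbb E\Phi(h^\circ)|\lesssim\chi(2^{l+2},2^k).$$
The variable $\Phi(h^\circ)$ ignores $J_1\cup J_2$. By Lemma A.1(a), making $3B'\setminus(J_1\cup J_2)$ independent of the sites outside $3B'$ changes its mean by at most $C\mathcal A\chi(2^{l+2},2^k)$. After this change, condition on the outside. The terms with $(h^\circ)^{3B'}$ have mean zero, and the average of the others has mean at most $e(k,j)$. This proves (B.9).

*Summation.* Put $\Gamma=2^a$ and $\theta_b=\theta(2^{2^b})$. By (B.8), $e(0,l)\le e(\min\{\Gamma,l\},l)+C\Gamma$, so assume $l>\Gamma$.

Use (B.9) to cut $[\Gamma,l]$ at the powers of two, from left to right. Cutting $[2^b,l]$ costs at most $C\mathcal A\theta_b$. Then bisect the resulting dyadic intervals, truncated at $l$, down to length $\Gamma$. The intervals bisected at length $d=2^b$ have the form $[md,(m+1)d]\cap[0,l]$ with $m\ge1$. By monotonicity of $\chi$ and Lemma A.2,
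$$\sum_{m\ge1}\chi(2^{(m+1)d+2},2^{md})\le\theta_b+\frac1d\sum_{i>d}\chi(2^{i+2d+2},2^i)\lesssim\theta_b.$$
All cuts together therefore cost at most $C\mathcal A\sum_{b\ge a,\,2^b<K}\theta_b\le Cc_0\mathcal A$. Finally, by (B.8) and Lemma A.2, the terminal intervals contribute at most $C\sum_i\chi(2^{i+\Gamma+2},2^i)\lesssim\Gamma$. ∎

*Proof of Theorem 2.* Lemma B.1 gives the bound $p+K$, which also settles $K<2$. Propositions B.4 and B.5 give $\mathcal A\le C2^a+Cc_0\mathcal A$. Since $\mathcal A$ is finite, a small enough $c_0$ yields $\mathcal A\lesssim2^a$. ∎

## C Proof of Theorem 3

We may assume $n\ge\tau$, since the gap is at most $M$. The proof uses only upper bounds on $\psi$.

*Finite alphabets.* Let $X_i=(Z_{(i-1)\tau+1},\dots,Z_{i\tau})$, so that $\theta(G)\le\psi(\tau G)$. Let $I=\{1,\dots,2^K\}$, where $2^K$ is the least power of two that is at least $n/\tau$. Put $\varepsilon_i=1$ exactly when $i\le n/\tau$, and define
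$$h_X(z_1,\dots,z_\tau)=\frac1\tau\sum_{t=1}^\tau f(\mathbf w_S;z_t).$$
Then $h-\mathbb Eh$ is $\beta\tau$ times a stable map, and
$$|F_S(\mathbf w_S)-F(\mathbf w_S)|\le2|\zeta_I(h)|+M\tau/n.$$
Theorem 2 applies with $2^a=\Gamma_n$ and gives $\|\zeta_I(h-\mathbb Eh)\|_p\lesssim\beta\tau\kappa$.

Let $\bar f(z)=\mathbb Ef(\mathbf w_S;z)$ and $\bar\sigma^2=\mathrm{Var}\,\bar f(Z_0)$. By Jensen's inequality, $\mathrm{Var}_\pi(\mathbb Eh)\le\bar\sigma^2$. So Theorem 1(ii) gives
$$\|\zeta_I(\mathbb Eh)\|_p\lesssim\bar\sigma\sqrt{\tau p/n}+M\tau p/n.$$
Moreover $\bar\sigma\le\sigma(\mathbf w_S)+R$, where $R$ is the $L_2$-norm of $f(\mathbf w_S;\cdot)-\bar f$ under the law of $Z_0$. Theorem 1(i) and Minkowski's inequality give $\|R\|_p\lesssim\beta\sqrt{\tau np}$.

By Markov's inequality, each of $|\zeta_I(h-\mathbb Eh)|$, $|\zeta_I(\mathbb Eh)|$ and $R$ exceeds $e^2$ times its $L_p$-norm with probability at most $e^{-2p}\le\delta/3$. Off these events $R\sqrt{\tau p/n}\lesssim\beta\tau p\le\beta\tau\kappa$, and the first assertion follows. The second follows from $\sigma\le M$ when $\tau p\le n$, and is trivial otherwise.

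*Standard Borel spaces.* Identify the sample space with a Borel subset of $\{0,1\}^{\mathbb N}$. The function $H(x,z)=f(\mathbf w_x;z)$ is 1-Lipschitz for
$$\varrho((x,z),(x',z'))=\beta d_H(x,x')+M\mathbb I_{[z\ne z']}.$$
Let $\varrho_m$ be the same expression computed on the first $m$ digits of each entry. Let $\nu$ be the average of the laws of $(S,Z_1),\dots,(S,Z_n),(S,Z')$, where $Z'$ is an independent copy of $Z_0$. By Lusin's theorem, $H$ is continuous on a compact set $E$ with $\nu(E)\ge1-\epsilon$. Define
$$H_m(u)=\min\Big\{M,\ \min_{v\in E}\big(H(v)+\varrho_m(u,v)\big)\Big\}.$$
This is a $\beta$-stable loss in $[0,M]$ over the finite alphabet $\{0,1\}^m$. Truncating digits does not increase $\psi$, so the finite case applies with the same $\tau$ and $\Gamma_n$.

For $u\in E$ we have $H_m(u)\le H(u)$. If the minimizers $v_m$ converge to $v$ along a subsequence, then $\liminf\varrho_m(u,v_m)\ge\varrho(u,v)$ along it. By compactness, $H_m(u)\to H(u)$. Letting $\epsilon\to0$, we obtain bounded approximations that converge to $H$ in $\nu$-measure. Their empirical risks, population risks and variances converge in probability, so the bound passes to the limit. ∎

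## D Proof of Applications

*Proof of Corollary 4.* The algorithm is $O(L^2/(\lambda n))$-uniformly stable (Bousquet & Elisseeff, 2002), and $F_S(\mathbf w_S)\le F_S(\mathbf w^*)+\lambda\|\mathbf w^*\|^2$. Apply Theorem 3 to it and to the constant algorithm $\mathbf w^*$. ∎

*Proof of Corollary 5.* We use the variance argument of Klochkov & Zhivotovskiy (2021). The empirical minimizer is $4L^2/(\mu n)$-uniformly stable (Shalev-Shwartz et al., 2010). Strong convexity and the Lipschitz condition force $\mathrm{diam}\,\mathcal W\le4L/\mu$. Hence the loss $f(\mathbf w;z)-f(\mathbf w^*;z)+4L^2/\mu$ takes values in $[0,8L^2/\mu]$.

Let $\Delta=F(\mathbf w_S)-F(\mathbf w^*)$. For the shifted loss, the gap at $\mathbf w_S$ is at least $\Delta$, and the variance is at most $L^2\|\mathbf w_S-\mathbf w^*\|^2\le2L^2\Delta/\mu$. Theorem 3 gives
$$\Delta\lesssim\frac{L^2\tau\kappa}{\mu n}+\sqrt{\frac{L^2\tau p}{\mu n}\,\Delta}.$$
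Solving for $\Delta$ and using $p\le\kappa$ completes the proof. ∎
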